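# The Critical Horizon under Tree Search: Signal Decay Bounds for Adaptive Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Signal Decay Bound of Emadi (2026) says that testing a step $d$ stages before the outcome takes $\Omega(\eta^{-d})$ outcome labels when each stage has contraction coefficient at most $\eta$. It assumes independent rollouts. We extend it to adaptive tree search, in which the learner stores intermediate states, restarts from them and chooses each rollout in light of earlier outcomes. We prove three results. First, the exponential barrier survives for every $\eta<1$: any search needs $\Omega(\kappa^{-d})$ expected labels, where $\kappa=27\eta/(1+26\eta)$. Without restarts, the same theorem contains and sharpens the original sample bound. Second, the original rate does not survive: for every $\eta\in(0,1)$ there are two-state chains on which search needs exponentially fewer than $\eta^{-d}$ labels. Third, when the process mixes between restart times, each restart time saves at most a factor $2+o(1)$, and the constant $2$ is exact.

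## 1. Introduction

If a production lot can be split halfway down the line and the parts finished separately, how many final tests does it take to detect an upstream fault? If a language model can be rewound to any prefix, how many checked answers does it take to evaluate an early step? In both cases only outcomes are labeled, but the experimenter decides where each run begins.

Emadi (2026, Theorem 1) treats independent runs. Suppose two hypotheses about a step induce state distributions at $\chi^2$-divergence $\Delta^2$, and each of the $d$ later stages has $\chi^2$-contraction coefficient at most $\eta$. When $\eta^d\Delta^2\le1$, a test with total error $\epsilon$ needs

$$n\ge\frac{(1-\epsilon)^2}{\eta^{d}\Delta^2}\tag{1}$$

i.i.d. outcomes. Several credit assignment methods fall outside this theorem because they resample from intermediate states (Kazemnejad et al. 2024, Wang et al. 2024, Samanta et al. 2026). A learner with this ability can probe a branch, abandon it if it seems to have lost the signal, and expand it otherwise. Repeated at every stage, such selection might cancel the decay altogether. We show that it can slow the decay but cannot stop it.

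**Summary of contributions.**

- **Signal Decay Bound for tree search** (Theorem 1). With $m$ restart times, every adaptive test needs
$$\frac{\ln\frac1{\epsilon(2-\epsilon)}}{\min\{27^m\eta^d,\ 27\kappa^d\}\,\ln(1+\Delta^2)},\qquad \kappa=\frac{27\eta}{1+26\eta}<1,$$
labels in expectation, whatever the number of states. For $m=0$ this is strictly stronger than (1).
- **Failure of the i.i.d. rate** (Theorem 3). For every $\eta$, search beats $\eta^{-d}$ by an exponential factor on some chains. As $\eta\to0$, the rate $\eta$ can improve to $(2-o(1))\eta$.
- **The exact value of a restart** (Theorem 2 and Corollary 3). For processes that mix between restart times, the sharp form of (1) is $\Theta\big(\ln(1/\epsilon)/(2^m\eta^d\Delta^2)\big)$ for $\Delta\le1$.

A proof that loses a constant $C$ per stage gives the rate $C\eta$, which is vacuous once $\eta\ge1/C$. Our argument loses its constant in the *odds*: $\kappa/(1-\kappa)=27\,\eta/(1-\eta)$. This is why it covers all $\eta<1$.

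### 1.1 Literature Review

For a rollout tree fixed in advance, the rate $\eta^d$ remains valid. This follows from the path-sum bound of Evans and Schulman (1999); see Polyanskiy and Wu (2017, Corollary 7) and, for broadcasting on trees, Evans et al. (2000). Theorem 3 shows that this conclusion fails for trees grown adaptively. The case $m=0$ of Theorem 1 is a routine combination of known inequalities, and the new content is the case $m\ge1$.

Our access model is a finite-horizon form of the Markov chains with rewinding of Azarmehr et al. (2026). They study identification of the initial state and exhibit polynomial gaps between adaptive and non-adaptive strategies. We ask what per-stage contraction implies, uniformly in the depth and the number of states.

Lee and Valiant (2021) give tight adaptive bounds for mixtures of coins, a problem with one restart time. The simulation argument in Lemma 1 follows their decomposition lemmas, and their algorithm uses the idea of abandoning the common type early, which our construction iterates. Ben-David and Blais (2020) measure progress by Hellinger distance per query and prove a composition theorem up to a constant factor. Our index is a variant of that measure, normalized like the index of Gittins (1979). The reduction to two-point distributions in Lemma 3 follows Ordentlich and Polyanskiy (2022).

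### 1.2 Paper Organization

Section 2 defines tree search. Section 3 gives the general lower bound and its consequences for the critical horizon and for inspection. Section 4 determines the value of a restart, and Section 5 concludes. Proofs are in the Electronic Companion.

## 2. Problem Formulation

### 2.1 Multi-Stage Processes with Restarts

Abstract states lie in a finite or countable set $\mathcal Z$. Fix a step $t$ and a horizon $H$, and put $d=H-t$. Under hypothesis $H_i$, $i\in\{0,1\}$, the state $Z_t$ has law $P^{(i)}$, where $\chi^2(P^{(0)}\|P^{(1)})=\Delta^2\in(0,\infty)$. The later transitions are Markov and are the same under both hypotheses. The outcome $R$ is a finite-valued, possibly noisy, function of $Z_H$.

For a kernel $K$, let $\eta(K)$ be the supremum of $\chi^2(PK\|QK)/\chi^2(P\|Q)$ over pairs with $0<\chi^2(P\|Q)<\infty$.

**Assumption 1 (Contraction).** Every one-step kernel available from time $t$ on satisfies $\eta(K)\le\eta$, where $\eta\in(0,1)$.

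Fix *restart times* $t\le u_1<\dots<u_m<H$, and put $u_0=t$ and $u_{m+1}=H$. Let $\mathcal K_j$ be a countable family of kernels from time $u_j$ to time $u_{j+1}$, one for each policy the learner may use on that segment. Let $\eta_j\in(0,1]$ bound $\eta(K)$ on $\mathcal K_j$. Under Assumption 1 we take $\eta_j=\eta^{u_{j+1}-u_j}$.

**Definition 1 (Tree Search).** A *tree search* performs the following operations in any order.

1. Draw a fresh $Z_t\sim P^{(i)}$, apply a kernel in $\mathcal K_0$, and store the result as a node at time $u_1$.
2. Choose a stored node at time $u_j$, $1\le j\le m$, and a kernel in $\mathcal K_j$. Draw and store a new child at time $u_{j+1}$, conditionally independent of all earlier draws given the parent's state.
3. Request the outcome label of a node at time $H$.

The search may randomize and may stop adaptively. As in (1), it observes outcomes and does not observe states. We write $N$ for the number of labels it requests, and $\mathbb P_i$ for the law under $H_i$ of its transcript, including its random seed. Transitions are free. The *total error* of a test is the sum of its two error probabilities.

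The case $m=0$ is independent sampling. The case $m=d$ allows restarts at every stage.

### 2.2 Information-Theoretic Preliminaries

Write $D$ for relative entropy and $K_z$ for row $z$ of a kernel $K$. We cite two contraction inequalities:

$$D(PK\|QK)\le\eta(K)\,D(P\|Q),\tag{2}$$

$$D(PK\|QK)\le\sup_{z,z'}\big\|\sqrt{K_z}-\sqrt{K_{z'}}\big\|_2^2\;D(P\|Q).\tag{3}$$

They come from Theorem 3 of Polyanskiy and Wu (2017) and Equation (2) of Ordentlich and Polyanskiy (2022), respectively. We also use the standard bounds

$$\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q)\le\ln(1+\chi^2(P\|Q)),\qquad d_{\rm TV}(P,Q)^2\le1-e^{-D(P\|Q)}.\tag{4}$$

The last is due to Bretagnolle and Huber (1979).

The Le Cam divergence is
$$\tau(P,Q)=\sum_z\frac{(P(z)-Q(z))^2}{2(P(z)+Q(z))}=1-\sum_z\frac{2P(z)Q(z)}{P(z)+Q(z)}.$$
If $P$ and $Q$ are two rows of $K$, then

$$1-\sum_z\sqrt{P(z)Q(z)}\le\tau(P,Q)\le\eta(K).\tag{5}$$

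The first inequality compares geometric and harmonic means. The second applies the definition of $\eta(K)$ to a point mass and the uniform law on the two inputs.

## 3. The Signal Decay Bound for Tree Search: Why Restarts Cannot Remove the Barrier

We assign to each stored node an index that measures how quickly its state can be learned. We then show that the index contracts from child to parent. *The proofs are in Appendix A.*

### 3.1 Oracles and Their Index

**Definition 2 (Oracle).** An *oracle* $W$ has countably many queries, each with finitely many answers. A *history* $h$ is a finite sequence of query–answer pairs. For each state $z$, the number $W_z(h)$ is the probability of those answers given those queries. Thus $W_z(\emptyset)=1$ and $\sum_yW_z(h,(q,y))=W_z(h)$ for every query $q$. Each query has a price $b(q)>0$, which equals $1$ except in Corollary 2.

A *plan* $A$ is a finite deterministic decision tree. We identify its nodes with histories, and write $L(A)$ for its leaves, $I(A)$ for its internal nodes, and $q_h$ for the query at $h$. Put

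$$c_z(A)=\sum_{h\in I(A)}b(q_h)W_z(h),\qquad g_{zz'}(A)=\sum_{h\in I(A)}b(q_h)\sqrt{W_z(h)W_{z'}(h)},$$

$$k_{zz'}(A)=1-\sum_{h\in L(A)}\sqrt{W_z(h)W_{z'}(h)}=\frac12\sum_{h\in L(A)}\Big(\sqrt{W_z(h)}-\sqrt{W_{z'}(h)}\Big)^2 .$$

Here $c_z=g_{zz}$ is the expected cost in state $z$. Let $D_{zz'}(A)$ be the relative entropy of the leaf law in state $z$ with respect to that in state $z'$.

**Definition 3 (Index).** The *index* $\gamma(W)$ is the least $\gamma\ge0$ such that $k_{zz'}(A)\le\gamma\,g_{zz'}(A)$ for all $z,z'$ and all plans $A$.

Search trees are built by two operations.

- The *mixture* $KW$ is given by $(KW)_a=\sum_zK_a(z)W_z$. It gives access to one child of a node in state $a$.
- The *product* $\bigotimes_iW^i$ gives interleaved access to oracles that are independent given the state. It assigns to $h$ the probability $\prod_iW^i_a(h^i)$, where $h^i$ is the part of $h$ addressed to factor $i$.

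### 3.2 Why the Index Contracts

Switching among children does not increase the index.

**Lemma 1 (Interleaving).** Fix states $a,a'$ and $r\ge0$. If $k_{aa'}\le r\,g_{aa'}$ holds for every plan for every factor $W^i$, then it holds for every plan for $\bigotimes_iW^i$. The same is true of the inequality $D_{aa'}\le r\,c_a$.

Next, a plan that separates two states must be expensive in every state.

**Lemma 2 (Cost Comparison).** For all states $z,z',e$ and all plans $A$,
$$k_{zz'}(A)\le\tfrac{27}{2}\,\gamma(W)\,c_e(A).$$

A coupling of two rows of $K$ must disagree with probability at least their total variation distance, which can be $\sqrt{\eta(K)}$. The following substitute for a coupling disagrees with probability of order $\eta(K)$.

**Lemma 3 (Second-Order Coupling).** Let $P,Q$ be laws on $\mathcal Z$, and let $\tau=\tau(P,Q)$. There is a law $\pi$ on $\mathcal Z^2$ with off-diagonal mass at most $2\tau/(1+\tau)$ such that, for every bounded $w\ge0$,

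$$\sqrt{\sum_zP(z)w_z\ \sum_zQ(z)w_z}\ \ge\ \sum_{z,z'}\pi(z,z')\sqrt{w_zw_{z'}}.\tag{6}$$

The diagonal of $\pi$ contributes no information, but by Lemma 2 it still contributes cost. This gives the contraction. Define
$$\kappa(x)=\frac{27x}{1+26x},\qquad 0\le x\le 1.$$

**Proposition 1 (Contraction of the Index).** For every kernel $K$ and oracle $W$,
$$\gamma(KW)\le\kappa(\eta(K))\,\gamma(W).$$

### 3.3 The Bound and Its Consequences

**Theorem 1 (Signal Decay Bound for Tree Search).** Let $\lambda=\eta_0$ if $m=0$, and let
$$\lambda=27\,\eta_0\,\eta_m\prod_{j=1}^{m-1}\kappa(\eta_j)$$
if $m\ge1$. Every tree search satisfies the following.

1. **Divergence decay.** $D(\mathbb P_0\|\mathbb P_1)\le\lambda\,\mathbb E_0[N]\,D(P^{(0)}\|P^{(1)})$.
2. **Label complexity.** Total error at most $\epsilon\in(0,1)$ requires
$$\mathbb E_0[N]\ge\frac{\ln\frac1{\epsilon(2-\epsilon)}}{\lambda\ln(1+\Delta^2)}.$$
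3. **Exponential growth.** Under Assumption 1, $\lambda\le\min\{27^m\eta^d,\ 27\kappa(\eta)^d\}$.

For $m=0$, Part 2 strictly improves (1), because $\ln\frac1{\epsilon(2-\epsilon)}>(1-\epsilon)^2$ and $\ln(1+\Delta^2)<\Delta^2$.

**Example 1 (Tightness without Restarts).** Let state $0$ be absorbing, let state $1$ move to $0$ with probability $1-\eta$, and let $R=Z_H$. This kernel has coefficient $\eta$. Take $P^{(0)}(1)=0$ and $P^{(1)}(1)=\Delta^2/(1+\Delta^2)$. Declare $H_1$ if any of $n$ outcomes equals $1$. The total error is at most $\exp(-n\eta^d\Delta^2/(1+\Delta^2))$. So for $m=0$, Part 2 has the correct leading constant as $\epsilon,\Delta\to0$.

**Corollary 1 (Critical Horizon for Tree Search).** Under Assumption 1, a tree search with $\mathbb E_0[N]\le n$ and total error at most $\epsilon$ can exist only if
$$d\le\frac{1}{\ln(1/\kappa(\eta))}\,\ln\frac{27\,n\ln(1+\Delta^2)}{\ln\frac1{\epsilon(2-\epsilon)}}.$$
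Moreover, $\ln\frac1{\kappa(\eta)}\ge\max\big\{\frac1{27}\ln\frac1\eta,\ \ln\frac1\eta-\ln27\big\}$.

Search therefore multiplies the coefficient of $\ln n$ in the critical horizon by at most $27$, and by $1+o(1)$ as $\eta\to0$. The proof also covers intermediate inspections that are bought adaptively.

**Corollary 2 (Search Combined with Inspection).** Under Assumption 1, allow restarts at every stage. Suppose a finite-valued inspection of any node at time $u$ can be bought at price $b_u\in(0,\infty]$, where $b_H<\infty$ is the price of an outcome label. Total error at most $\epsilon$ requires an expected spend under $H_0$ of at least
$$\frac{\ln\frac1{\epsilon(2-\epsilon)}}{27\ln(1+\Delta^2)}\ \min_{t\le u\le H}\frac{b_u}{\kappa(\eta)^{u-t}}.$$

## 4. The Value of a Restart

Theorem 1 allows each restart time to save a factor of $27$. This section finds the exact factor for processes that mix between restart times. *The proofs are in Appendix B.*

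### 4.1 Mixing Limits the Gain to Two

**Definition 4 (Mixing Ratio).** A kernel $K$ is *$\Lambda$-mixing* if $K_a(z)\le\Lambda K_{a'}(z)$ for all $a,a',z$.

**Theorem 2 (Signal Decay with Mixing Segments).** Suppose that, for $1\le j\le m$, every kernel in $\mathcal K_j$ is $\Lambda_j$-mixing. Then Parts 1 and 2 of Theorem 1 hold with
$$\lambda=4\eta_0\prod_{j=1}^m2\Lambda_j^2\eta_j .$$
Under Assumption 1 this equals $4\cdot2^m\eta^d\prod_j\Lambda_j^2$.

For example, suppose all one-step transition probabilities are at least $p_{\min}>0$. The entries of each segment kernel are then at least $p_{\min}$. Its rows differ by at most $\sqrt{\eta_j}$ in total variation, by (5) and the Cauchy–Schwarz bound $d_{\rm TV}^2\le\tau$. So we may take $\Lambda_j=1+\sqrt{\eta_j}/p_{\min}$, which tends to $1$ exponentially fast in the segment length.

### 4.2 The Factor Two Is Attained

**Theorem 3 (Achievability).** There is an absolute constant $C$ with the following property. For all $\theta\in(1,2)$ and $\bar\Lambda>1$, there is $s_0>0$ such that, whenever $\eta\in(0,1)$ and the integer $L\ge1$ satisfy $\eta^L\le s_0$, some two-state chain with $L$-periodic kernels and outcome $R=Z_H$ has both properties below.

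1. Each one-step kernel is positive and has contraction coefficient exactly $\eta$. The kernel of one period, starting at time $t$, is $\bar\Lambda$-mixing.
2. Let $m\ge1$, $d=mL$, $\Delta\in(0,1]$ and $\epsilon\in(0,1/2)$. Take $P^{(1)}$ uniform and $P^{(0)}(1)=(1+\Delta)/2$. Some tree search with restart times $t,t+L,\dots,H-L$ has total error at most $\epsilon$ and always satisfies
$$N\le\frac{C\ln(1/\epsilon)}{\theta^m\,\eta^d\,\Delta^2}.$$

For any fixed $\eta$, this beats (1) by a factor of order $\theta^{d/L}$. For small $\eta$ one may take $L=1$.

In the construction one state is rare, and the search examines each child only long enough to decide whether it is in that state. Most children are dismissed quickly. A rare child is confirmed at length, but this happens too seldom to affect the total cost.

**Corollary 3 (Sharp Label Complexity).** Fix $\eta\in(0,1)$ and $m\ge1$, and let $L$ be large enough in terms of $\eta$ and $m$. Take $d=mL$ and the restart times of Theorem 3. Consider all instances with initial divergence $\Delta^2\le1$ that satisfy Assumption 1 and have $(1+1/m)$-mixing segments. The infimum of $\mathbb E_0[N]$, over these instances and all searches with total error at most $\epsilon<1/2$, is
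$$\Theta\!\left(\frac{\ln(1/\epsilon)}{2^m\eta^d\Delta^2}\right),$$
with absolute implied constants.

## 5. Conclusion

**What restarts change.** Strict contraction at each stage forces exponential label complexity, even for a learner that rewinds, branches and changes policy freely. The exponent, however, depends on the sampling design. Adaptivity can lower it, and between mixing segments the largest possible saving is a factor of two per restart time.

**Limitations and future directions.** For general kernels we have shown only that the best constant per restart time lies between $2$ and $27$. Corollary 1 may therefore be numerically conservative. Our bounds concern restarts at or after the tested step, by learners who see only the labels they buy. Side information about intermediate states must be counted as inspection, as in Corollary 2.

# Electronic Companion

## Appendix A. Proofs for Section 3 (Signal Decay Bound for Tree Search)

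**Proof of Lemma 1.** For the first inequality put $F^i=\sqrt{W^i_aW^i_{a'}}$, and for the second put $F^i=W^i_a$. In both cases $\sum_yF^i(h,(q,y))\le F^i(h)$. Let $F(h)=\prod_iF^i(h^i)$.

When $F(h)>0$, let $p$ and $p'$ be the conditional laws of the answer to $q$ after $h$, in states $a$ and $a'$. Define $\varphi(h,q)$ as $1-\sum_y\sqrt{p(y)p'(y)}$ in the first case and as $D(p\|p')$ in the second. In the second case the hypothesis forces $W^i_{a'}>0$ wherever $W^i_a>0$, so $\varphi$ is defined and finite.

By telescoping in the first case, and by the chain rule in the second, the claim for a plan $A$ reads

$$\sum_{h\in I(A)}F(h)\,[\varphi(h,q_h)-r\,b(q_h)]\le0.\tag{7}$$

If $q_h$ is addressed to factor $i$, the bracket depends only on $h^i$ and $q_h$, and equals the corresponding bracket for $W^i$.

Fix $i$. For each $j\ne i$, each history $h'$ with $F^j(h')>0$ and each query $q$, draw an answer in advance, independently. Give answer $y$ probability $F^j(h',(q,y))/F^j(h')$, and give the remaining probability to "halt". Run $A$ with these answers, stopping at any halt. This defines a random plan $A_i$ for $W^i$.

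The internal nodes of $A_i$ correspond bijectively to the internal nodes of $A$ that are addressed to $i$ and agree with the draws. A node $h$ agrees with the draws with probability $\prod_{j\ne i}F^j(h^j)$. So the terms of (7) addressed to $i$ sum to the expectation of the corresponding sum for $A_i$ and $W^i$. That sum is at most $0$ by hypothesis. Summing over $i$ proves (7). ∎

**Proof of Lemma 2.** Write $\gamma=\gamma(W)$. At a node $h$, put $x=\sqrt{W_z(h)}$, $x'=\sqrt{W_{z'}(h)}$ and $s=\sqrt{W_e(h)}$, and let $E(h)=(x-s)^2+(x'-s)^2$.

Obtain $A'$ from $A$ by stopping at the first node where $x+x'>6s$. Every internal node of $A'$ satisfies $(x+x')s\le6s^2$. Hence

$$\sum_{h\in L(A')}E(h)=2k_{ze}(A')+2k_{z'e}(A')\le2\gamma\,[g_{ze}(A')+g_{z'e}(A')]\le12\gamma\,c_e(A).\tag{8}$$

Now write $k_{zz'}(A)=\frac12\sum_{L(A)}(x-x')^2$, and group the leaves of $A$ by their ancestor $h\in L(A')$.

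If $h$ is itself a leaf of $A$, it contributes $\frac12(x-x')^2\le E(h)$.

Otherwise $x+x'>6s$ at $h$. Put $v=\|(x,x')\|_2$. The leaves below $h$ contribute at most $v^2/2$, because $(x-x')^2\le x^2+x'^2$ at each leaf and probabilities are conserved. Also $v\ge(x+x')/\sqrt2>3\|(s,s)\|_2$. The triangle inequality gives $E(h)\ge(2v/3)^2$, so the contribution is at most $\frac98E(h)$.

By (8), $k_{zz'}(A)\le\frac98\cdot12\gamma\,c_e(A)$. ∎

**Proof of Lemma 3.** If $P=Q$, put $P$ on the diagonal. Assume from now on that $P\ne Q$.

*Step 1: two points.* Write $P=(\cos^2\alpha,\sin^2\alpha)$ and $Q=(\cos^2\beta,\sin^2\beta)$ with $\alpha,\beta\in[0,\pi/2]$, and let $\phi=\beta-\alpha$. The left side of (6) is the product of the norms of
$$(\sqrt{w_0}\cos\alpha,\ \sqrt{w_1}\sin\alpha)\quad\text{and}\quad(\sqrt{w_0}\cos\beta,\ \sqrt{w_1}\sin\beta).$$
Rotate the first vector by $\phi$ and take its inner product with the second. By Cauchy–Schwarz, the left side of (6) is at least
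$$\cos\phi\cos\alpha\cos\beta\;w_0+\cos\phi\sin\alpha\sin\beta\;w_1+\sin^2\!\phi\,\sqrt{w_0w_1}.$$
The three coefficients are nonnegative and sum to one. They define $\pi$, with off-diagonal mass $p=\sin^2\phi$.

Let $s=\sin^2(\alpha+\beta)$, so that $s\ge p$, and let $M=(P(1)+Q(1))/2$. Then $(P(1)-Q(1))^2=ps$ and $(1-2M)^2=(1-p)(1-s)$. Therefore
$$\frac1\tau=\frac{4M(1-M)}{(P(1)-Q(1))^2}=\frac1p+\frac1s-1\le\frac2p-1,$$
which gives $p\le2\tau/(1+\tau)$.

*Step 2: general laws.* Let $f=P-Q$ and $T=\sum_{f(z)>0}f(z)$. For each pair $z,z'$ with $f(z)>0>f(z')$, take the fraction $|f(z')|/T$ of both $P(z)$ and $Q(z)$, and the fraction $f(z)/T$ of both $P(z')$ and $Q(z')$. The two resulting measures on $\{z,z'\}$ have equal mass. Each $z$ with $f(z)=0$ forms a piece by itself.

After normalization, $(P,Q)=\sum_i\omega_i(P_i,Q_i)$, where $\sum_i\omega_i=1$ and each pair lives on at most two points. Every piece preserves the ratio $P(z):Q(z)$ at its points, so $\tau=\sum_i\omega_i\tau(P_i,Q_i)$.

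Let $\pi=\sum_i\omega_i\pi_i$, with $\pi_i$ as above. By Cauchy–Schwarz, the left side of (6) is at least the $\omega$-average of the left sides for the pieces. This proves (6). The bound on the off-diagonal mass follows from the concavity of $x\mapsto2x/(1+x)$. ∎

**Proof of Proposition 1.** Write $\gamma=\gamma(W)$ and $x=\eta(K)$. Fix states $a,a'$ and a plan $A$. Let $k'$ and $g'$ denote $k_{aa'}(A)$ and $g_{aa'}(A)$ for $KW$. Take $\pi$ from Lemma 3 for the rows $K_a,K_{a'}$, and let $p$ be its off-diagonal mass. Applying (6) with $w_z=W_z(h)$ at every node gives
$$k'\le S:=\sum_{z\ne z'}\pi(z,z')k_{zz'}(A),\qquad g'\ge\sum_{z\ne z'}\pi(z,z')g_{zz'}(A)+\sum_e\pi(e,e)c_e(A).$$

We may assume $S>0$, so that $p,x>0$. Since $\sup_{z,z'}k_{zz'}(A)\ge S/p$, Lemma 2 gives $\gamma c_e(A)\ge2S/(27p)$ for every $e$. By Lemma 3 and (5), $(1-p)/p\ge(1-x)/(2x)$. Hence
$$\gamma g'\ge S+(1-p)\frac{2S}{27p}\ge S\Big(1+\frac{1-x}{27x}\Big)=\frac S{\kappa(x)}\ge\frac{k'}{\kappa(x)}.\qquad∎$$

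**Proof of Theorem 1.** Creating a node reveals nothing, so all potential nodes may be drawn in advance. Let $W^{(m+1)}$ be the oracle that returns the outcome of a node at time $H$, and define
$$W^{(j)}=\bigotimes_{K\in\mathcal K_j,\ i\in\mathbb N}KW^{(j+1)},\qquad1\le j\le m.$$
Let $W^{(0)}$ have states $0$ and $1$. It is the product, over $K\in\mathcal K_0$ and $i\in\mathbb N$, of the mixtures of $W^{(1)}$ by the kernel with rows $P^{(0)}K$ and $P^{(1)}K$. A tree search is a strategy for querying $W^{(0)}$.

*Part 1.* Suppose $m\ge1$. A plan that makes a query has $g_{aa'}\ge1$. For $K\in\mathcal K_m$, data processing and (5) give $k_{aa'}\le\eta_m$ for every plan for $KW^{(m+1)}$. So $\gamma(W^{(m)})\le\eta_m$ by Lemma 1. Applying Proposition 1 and Lemma 1 in turn gives
$$\gamma(W^{(1)})\le\gamma_1:=\eta_m\prod_{j=1}^{m-1}\kappa(\eta_j).$$

Let $A$ be a plan for $W^{(1)}$, and let $V$ be the kernel from states to its leaves. By Lemma 2,
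$$\sup_{z,z'}\big\|\sqrt{V_z}-\sqrt{V_{z'}}\big\|_2^2\le27\gamma_1\inf_ec_e(A).\tag{9}$$
By (3) and (2), every $K\in\mathcal K_0$ then satisfies
$$D(P^{(0)}KV\,\|\,P^{(1)}KV)\le\lambda\,D(P^{(0)}\|P^{(1)})\inf_ec_e(A).\tag{10}$$
For $m=0$, (10) follows directly from (2) and data processing, since $c_e(A)\ge1$ for a plan that makes a query.

The infimum in (10) is at most the expected cost under $H_0$. So each factor of $W^{(0)}$ satisfies $D_{01}\le\lambda D(P^{(0)}\|P^{(1)})\,c_0$, and by Lemma 1 so does $W^{(0)}$.

For a general search, condition on the seed, stop after $n$ labels, apply this inequality, and average over the seed. As $n\to\infty$, the relative entropies of the stopped transcripts increase to $D(\mathbb P_0\|\mathbb P_1)$.

*Part 2.* Total error at most $\epsilon$ implies $d_{\rm TV}(\mathbb P_0,\mathbb P_1)\ge1-\epsilon$. By (4), $D(\mathbb P_0\|\mathbb P_1)\ge\ln\frac1{\epsilon(2-\epsilon)}$ and $D(P^{(0)}\|P^{(1)})\le\ln(1+\Delta^2)$. Now apply Part 1.

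*Part 3.* We have $x\le\kappa(x)\le27x$. Also $\kappa(xy)\le\kappa(x)\kappa(y)$ for $x,y\in(0,1]$. Indeed, $1/\kappa(x)=(26+1/x)/27$, so this inequality reduces to $(1/x-1)(1/y-1)\ge0$. Both bounds follow from $\prod_{j=0}^m\eta_j=\eta^d$. ∎

**Proof of Corollary 1.** Rearrange Part 2 of Theorem 1 with $\lambda\le27\kappa(\eta)^d$. The weighted AM–GM inequality gives $(26+1/\eta)/27\ge\eta^{-1/27}$. The remaining bound is $\kappa(\eta)\le27\eta$. ∎

**Proof of Corollary 2.** An inspection oracle with price $b_u$ has index at most $1/b_u$, because $k\le1$ and any plan that makes a query has $g\ge b_u$. Include it as one more factor in the oracle of a node at time $u$.

Lemmas 1 and 2 and Proposition 1 were proved with prices. So the indices $\gamma_u$ of the node oracles satisfy $\gamma_H\le1/b_H$ and $\gamma_u\le\max\{1/b_u,\ \kappa(\eta)\gamma_{u+1}\}$. Thus $\gamma_t\le\max_u\kappa(\eta)^{u-t}/b_u$. Continue from (9) with $\lambda=27\gamma_t$. ∎

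## Appendix B. Proofs for Section 4 (The Value of a Restart)

For $0<r<1$, put
$$I_r(P,Q)=\sum_z\frac{(P(z)-Q(z))^2}{(1-r)P(z)+rQ(z)}.$$
Termwise integration gives the known identities (see Nishiyama and Sason 2020)

$$D(P\|Q)=\int_0^1rI_r(P,Q)\,dr,\qquad D(Q\|P)=\int_0^1(1-r)I_r(P,Q)\,dr.\tag{11}$$

**Lemma 4 (Contraction from Row Divergences).** Let $V$ be a kernel with finitely many outputs. Suppose $D(V_e\|V_z)\le a_e$ for all $e,z$, where $(a_e)$ is bounded. If $Q\le\Lambda P$, then
$$D(PV\|QV)\le\Lambda\Big(\sum_eP(e)a_e\Big)D(P\|Q).$$

**Proof.** For a function $f$ of the output, let $M_z=\sum_yV_z(y)f(y)$ and $s_z=\sum_yV_z(y)f(y)^2$. By Cauchy–Schwarz, for every $r$,
$$(M_z-M_e)^2\le[(1-r)s_e+rs_z]\,I_r(V_e,V_z).$$
Integrating in $r$ and using (11) gives $(M_z-M_e)^2\le s_ea_z+s_za_e$. Average over independent $z,e$ with any common law $\mu$ to obtain

$$\operatorname{Var}_\mu(M)\le\mathbb E_\mu[s]\;\mathbb E_\mu[a].\tag{12}$$

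Now fix $r$, and take $\mu=(1-r)P+rQ$ and $f=(PV-QV)/(\mu V)$, with $0/0=0$. Put $J=I_r(PV,QV)$. Then
$$J=\mathbb E_\mu[s]=\sum_z(P(z)-Q(z))M_z.$$
Since $P-Q$ sums to zero, Cauchy–Schwarz and (12) give
$$J^2\le I_r(P,Q)\operatorname{Var}_\mu(M)\le I_r(P,Q)\,J\,\mathbb E_\mu[a].$$
As $\mu\le\Lambda P$, we get $J\le\Lambda\,\mathbb E_P[a]\,I_r(P,Q)$. Multiply by $r$ and integrate. ∎

**Proof of Theorem 2.** Theorem 1 covers $m=0$, so let $m\ge1$. Let $\beta(W)$ be the least $\beta$ such that $D_{ez}(A)\le\beta c_e(A)$ for all $e,z,A$.

Let $P,Q$ be rows of a kernel $K\in\mathcal K_j$ with $j\ge1$. Mixing gives $(1-r)P+rQ\ge(P+Q)/(2\Lambda_j)$. Hence $I_r\le\Lambda_jI_{1/2}=4\Lambda_j\tau(P,Q)$. By (11) and (5),
$$D(P\|Q)\le2\Lambda_j\eta_j.$$

Data processing and Lemma 1 now give $\beta(W^{(m)})\le2\Lambda_m\eta_m$. For $1\le j<m$, apply Lemma 4 to the leaf kernel of a plan $A$, with $a_e=\beta(W^{(j+1)})c_e(A)$. Together with Lemma 1, this gives $\beta(W^{(j)})\le2\Lambda_j^2\eta_j\,\beta(W^{(j+1)})$. Thus
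$$\beta(W^{(1)})\le\beta_1:=\prod_{j=1}^m2\Lambda_j^2\eta_j.$$

Let $V$ be the leaf kernel of a plan $A$ for $W^{(1)}$. For all $z,z',e$, the triangle inequality and (4) give
$$\big\|\sqrt{V_z}-\sqrt{V_{z'}}\big\|_2^2\le2D(V_e\|V_z)+2D(V_e\|V_{z'})\le4\beta_1c_e(A).$$
Use this in place of (9) in the proof of Theorem 1. ∎

The construction for Theorem 3 needs two further lemmas.

**Lemma 5 (Splitting a Two-State Kernel).** Let $K$ be a kernel on $\{0,1\}$ with $K_z(1)=p_z$ and $0<p_0<p_1<1$. Then

$$\eta(K)=\max_{p_0\le y\le p_1}\frac{(y-p_0)(p_1-y)}{y(1-y)}\le\frac{(\sqrt{p_1}-\sqrt{p_0})^2}{1-p_1}.\tag{13}$$

For every $L\ge1$, the kernel $K$ is a product of $L$ positive two-state kernels, each with coefficient $\eta(K)^{1/L}$.

**Proof.** For an interval $U=[l,r]$, let $f_U(y)=(y-l)(r-y)$. A law on the endpoints of $U$ is determined by its mean. The $\chi^2$-divergence of the law with mean $y'$ from the law with interior mean $y$ is $(y'-y)^2/f_U(y)$.

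If $U\subset U'$, there is a unique mean-preserving kernel from the endpoints of $U$ to those of $U'$. By the preceding formula, its coefficient is the supremum of $f_U/f_{U'}$ over the interior of $U$. The kernel $K$ is the case $U=[p_0,p_1]$ and $U'=[0,1]$, which gives the equality in (13). The inequality follows from $y+p_0p_1/y\ge2\sqrt{p_0p_1}$.

Let $s=\eta(K)\in(0,1)$, and let $y_0$ be an interior maximizer. The quadratic $sf_{U'}-f_U$ has leading coefficient $1-s$ and a double root at $y_0$. For $a\in[s,1]$, define
$$f_a(y)=a\,y(1-y)-(1-a)(y-y_0)^2.$$
This has leading coefficient $-1$ and is positive at $y_0$. So $f_a=f_{U_a}$ for an interval $U_a$ around $y_0$, with $U_s=U$ and $U_1=U'$.

Put $x=s^{1/L}$. Then $f_{xa}=xf_a-(1-x)(y-y_0)^2$. Hence $U_{xa}$ lies in the interior of $U_a$, and the kernel between them is positive with coefficient exactly $x$. Compose these kernels along $U_{x^L}\subset\dots\subset U_x\subset U_1$. The composition preserves means, so it equals $K$. ∎

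**Definition 5 (Detector).** Let $B\ge2$ and $\xi>0$. A *$(B,\xi)$-detector* is a search below a node with state $z\in\{0,1\}$ that either flags the node or does not. Its flag probabilities $x_z$ and expected label counts $c_z$ satisfy
$$x_1>0,\qquad x_0\le x_1/B,\qquad c_0\le\xi x_1,\qquad c_1\le\xi x_1\ln(2B).$$

Put $\psi(a,a')=a\ln(a/a')-a+a'\ge0$. This function is homogeneous of degree one. For $a<a'$ it decreases in $a$, increases in $a'$, and satisfies $\psi(a,a')\le\psi(a',a)$. The last property is the inequality $\ln v\ge2(v-1)/(v+1)$ for $v\ge1$.

**Lemma 6 (Recursive Detection).** Let $0<\delta\le1/6$ and $1+\delta<\Lambda\le2$. Suppose children are drawn from the kernel with $K_0(1)=\delta$ and $K_1(1)=\Lambda\delta$, and have a $(\delta^{-2},\xi)$-detector. Then, for every $B\ge2$, the parent has a $(B,\xi/\rho)$-detector, where
$$\rho=\frac{(1-3\delta)\,\delta\,\psi(1+\delta,\Lambda)}{1+2\delta\ln(2\delta^{-2})}.$$

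**Proof.** Run the given detector on fresh children. In parent state $z$, the flags are i.i.d. with probability $q_z=K_z(1)x_1+K_z(0)x_0$. Since $x_0\le\delta^2x_1$,
$$0<q_0\le(1+\delta)\delta x_1<\Lambda\delta x_1\le q_1\le\min\{2q_0,\,3\delta\}.$$
Both relative entropies between these two Bernoulli laws are therefore at least
$$\psi(q_0,q_1)\ge D_*:=\delta x_1\psi(1+\delta,\Lambda).$$
In either parent state, one child costs at most $\xi x_1(1+2\delta\ln(2\delta^{-2}))$ labels in expectation.

Apply the sequential probability ratio test (Wald 1947) to the flags. Let $Y_n$ be the likelihood ratio of state $1$ to state $0$ after $n$ children. Stop at the first time $\sigma$ with $Y_\sigma\notin[1,B)$, and flag the parent if $Y_\sigma\ge B$. Write $x'_z$ for the new flag probabilities.

A long enough run of flags forces an upper exit. So $\sigma$ has finite mean in both states, and $x_1'>0$. A change of measure gives $x_0'\le x_1'/B$. The step sizes give $1-3\delta\le Y_\sigma\le2B$.

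In the following displays, subscripts on expectations denote the parent state. By Wald's identity and $\ln(1/y)\le(1-y)/y$,
$$D_*\,\mathbb E_0\sigma\le\mathbb E_0[-\ln Y_\sigma]\le\frac{\mathbb E_0[(1-Y_\sigma)\mathbf 1\{Y_\sigma<1\}]}{1-3\delta}=\frac{x_1'-x_0'}{1-3\delta},$$
$$D_*\,\mathbb E_1\sigma\le\mathbb E_1[\ln Y_\sigma]\le x_1'\ln(2B).$$

The pairs (flag, cost) of successive children are i.i.d. given the parent state. By Wald's identity again, the expected label count is $\mathbb E_z\sigma$ times the expected cost of one child. This is at most $(\xi/\rho)x_1'$ in state $0$ and at most $(\xi/\rho)x_1'\ln(2B)$ in state $1$. ∎

**Proof of Theorem 3.** *Part 1: the chain.* As $\Lambda\downarrow1$, we have $\psi(1,\Lambda)/(\sqrt\Lambda-1)^2\to2$. Fix $\Lambda\in(1,\min\{2,\bar\Lambda\}]$ for which this ratio exceeds $\theta$.

Let $K$ be the kernel of Lemma 6, and put $s(\delta)=\eta(K)$. By (13), the function $s$ is continuous and positive, and
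$$s(\delta)\le\frac{\delta(\sqrt\Lambda-1)^2}{1-\Lambda\delta}.$$
Also $\rho/\delta\to\psi(1,\Lambda)$ as $\delta\to0$. So there is $\delta_0>0$ such that, for all $\delta\le\delta_0$, Lemma 6 applies, $K$ is $\Lambda$-mixing, and $\rho\ge\theta s(\delta)$.

Set $s_0=s(\delta_0)$. If $\eta^L\le s_0$, the intermediate value theorem gives $\delta\le\delta_0$ with $s(\delta)=\eta^L$. Split $K$ into $L$ steps by Lemma 5 and repeat them periodically. This proves Part 1, and $\rho\ge\theta\eta^L$.

*Part 2: the test.* Reading $R=Z_H$ is a $(\delta^{-2},1)$-detector at time $H$. Apply Lemma 6 a total of $m$ times, with $B=2$ the last time and $B=\delta^{-2}$ before that. The result is a $(2,\rho^{-m})$-detector at time $t$. Call its flag probabilities $x_0$ and $x_1$.

Run it on $n_0=\lceil640/(\Delta^2x_1)\rceil$ fresh draws of $Z_t$. The flag probabilities under the two hypotheses are at most $x_1$, and they differ by $\Delta(x_1-x_0)/2\ge\Delta x_1/4$. Compare the fraction of flags with their midpoint. By Chebyshev's inequality, each error probability is at most $64/(n_0\Delta^2x_1)\le1/10$.

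The expected label count is at most $n_0x_1\rho^{-m}\ln4\le900\rho^{-m}/\Delta^2$. Abort if the count would exceed ten times this bound. By Markov's inequality, each error probability is now at most $1/5$. By Hoeffding's inequality, a majority vote over $O(\ln(1/\epsilon))$ independent repetitions has total error at most $\epsilon$. Finally, $\rho^m\ge\theta^m\eta^d$. ∎

**Proof of Corollary 3.** Theorem 2 gives $\lambda\le4e^2\,2^m\eta^d$. On $(0,1/2)$, the quantity $\ln\frac1{\epsilon(2-\epsilon)}$ is at least an absolute constant times $\ln(1/\epsilon)$. Together with $\ln(1+\Delta^2)\le\Delta^2$, this proves the lower bound.

For the upper bound, apply Theorem 3 with $\bar\Lambda=1+1/m$ and $\theta=2/(1+\frac1{2m})$. Its hypotheses have $\chi^2(P^{(0)}\|P^{(1)})=\Delta^2$, and $\theta^m\ge2^me^{-1/2}$. ∎
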